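# The Untruncated Three-Term Hestenes–Stiefel Method with a Bracketing Wolfe Line Search and Its Global Convergence for Analytic Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex convergence theorems for Hestenes–Stiefel (HS) type methods with Wolfe steps rely on safeguards such as truncation or restarts. We study the three-term HS method of Baluch, Salleh, and Alhawarat with no such safeguard. The step comes from the usual doubling and bisection Wolfe search, with first trial step at most a constant times $|g_k^Td_k|/\|d_k\|^2$. For every real-analytic function with a bounded initial level set, the whole sequence of gradients tends to zero. A gradient of norm at most $\varepsilon$ is reached in $O(\varepsilon^{-m})$ iterations, where $m$ depends on the function and the level set, and is at most the degree for a polynomial. The same holds for generic smooth functions with a bounded initial level set. These results follow from a theorem for a wider family of Wolfe steps, and for that family the regularity requirement is sharp. In dimension at least three, with Armijo parameter below $1/2$, convergence holds throughout a Denjoy–Carleman class exactly when the class is quasianalytic.

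## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large problems

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. Their iterates are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

and the step $\alpha_k>0$ is usually required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

with $0<\rho<\sigma<1$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The HS method [1] and the Polak–Ribière–Polyak (PRP) method take $d_k=-g_k+\beta_kd_{k-1}$ with

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{4}$$

The two coincide when the steps are exact, that is, when $g_{k+1}^Td_k=0$.

For exact steps, Powell [2] proved $\liminf\|g_k\|=0$ under the hypothesis that $s_k\to0$. He later found $C^2$ functions with bounded level sets on which the gradients stay away from zero [3]. Dai [4] gave a counterexample with Wolfe steps. Recently, Diao [5] gave a $C^\infty$ counterexample for all Wolfe parameters, in which the iterates escape to infinity.

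Positive results for nonconvex functions have therefore changed the method. Gilbert and Nocedal [6], Hager and Zhang [7], and Narushima et al. [8] truncate $\beta_k$. Zhang et al. [9] modify $y_k$. Chan–Renous-Legoubin and Royer [10] obtain complexity bounds by restarting. Grippo and Lucidi [11] and Zhang et al. [12] replace (3) by a decrease proportional to $\|s_k\|^2$. The rates of Das Gupta et al. [13] concern the unmodified PRP method, but need strong convexity and exact steps. The theory of Absil et al. [14] for analytic functions needs an angle-type condition, which (4) does not provide.

Baluch, Salleh, and Alhawarat [15] proposed a three-term HS method with sufficient descent. Assuming a bounded level set and a Lipschitz gradient, they proved $\|g_k\|\to0$ for uniformly convex functions (their Theorem 4). They also stated that $\liminf\|g_k\|=0$ without convexity (their Theorem 6). The argument for the second statement uses $\max\{\beta_k,0\}$, whereas their algorithm uses $\beta_k$ itself.

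This paper treats their algorithm as it is written. Assuming that the initial level set is bounded, we prove the following.

1. With the bracketing Wolfe search of Section 2, $\lim\|g_k\|=0$ for every analytic function and for generic smooth functions. For convex $C^1$ functions the same holds with arbitrary Wolfe steps (Theorem 6 and Corollary 7).
2. In the analytic and generic cases, $\min_{k<N}\|g_k\|=O(N^{-1/m})$ for a finite $m$ (Theorem 9).
3. If $n\ge3$ and $\rho<1/2$, the method can fail in every nonquasianalytic Denjoy–Carleman class, although each step is a Wolfe step to the first local minimizer (Theorem 10). In particular, Theorem 6 of [15] is false as stated, and some additional hypothesis is unavoidable.

To our knowledge, no earlier theorem gives convergence of an untruncated, unrestarted HS or PRP type method on all analytic functions with bounded level sets under a finitely terminating Wolfe search.

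Section 2 presents the method and the line search. Section 3.1 proves convergence, and Section 3.2 proves sharpness. Section 4 concludes.

## 2. Motivation and Formulas

The direction of [15] is $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad k\ge1, \tag{5}$$

where

$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad \theta_k=\frac{g_k^Td_{k-1}}{D_k},\qquad D_k=d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|. \tag{6}$$

In [15], $\mu>1$. We allow every $\mu\ge0$, which includes the original three-term HS method of [9].

**Algorithm A.**

*Step 0.* Choose $x_0$, $\mu\ge0$, and $0<\rho<\sigma<1$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise, compute $d_k$ as above.

*Step 2.* Find $\alpha_k$ satisfying (3), and compute $x_{k+1}$ from (2).

*Step 3.* Increase $k$ by one and return to Step 1.

Powell's theorem [2] suggests that failure requires long steps with almost no decrease. Ortega and Rheinboldt [16, Section 14.1] showed that such steps cannot persist if $f$ decreases along each whole step and is constant on no segment. Together, these facts already give $\liminf\|g_k\|=0$ for analytic functions with bounded level sets when every step ends exactly at the first local minimizer. In a related vein, Mascarenhas [17] remarked that the rigidity of analytic functions obstructs the construction of counterexamples with bounded level sets.

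A finite line search cannot check monotonicity and may jump over humps. Our starting point is that this does not matter. If a step is long and its decrease is small, the trial points of a bracketing search already exhibit many collinear points with nearly equal values. Put

$$\phi_k(\alpha)=f(x_k+\alpha d_k),\qquad \bar\alpha_k=c_0\frac{|g_k^Td_k|}{\|d_k\|^2}, \tag{7}$$

where $c_0>0$ is an arbitrary constant. The following is a weak Wolfe version of the standard search [18, Section 3.5].

**Algorithm B.**

*Step 0.* Choose $\alpha\in(0,\bar\alpha_k]$. Set $l=0$ and $r=\infty$.

*Step 1.* If $\phi_k(\alpha)>\phi_k(0)+\rho\alpha\phi_k'(0)$ or $\phi_k(\alpha)>\phi_k(l)$, set $r=\alpha$. Otherwise, if $\phi_k'(\alpha)<\sigma\phi_k'(0)$, set $l=\alpha$. Otherwise, return $\alpha_k=\alpha$.

*Step 2.* Set $\alpha=2l$ if $r=\infty$, and $\alpha=(l+r)/2$ if not. Return to Step 1.

## 3. Results and Discussion

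We assume throughout that Algorithm A does not stop. We write $f_k=f(x_k)$, $\Delta_k=f_k-f_{k+1}$, and $u_k=d_k/\|d_k\|$.

### 3.1. Global Convergence Properties

**Assumptions**

(A1) The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

(A2) If a line meets a set $\{f=c\}$, with $c\le f(x_0)$, in infinitely many points, then $g$ is constant on the intersection.

Our (A2) takes the place of the Lipschitz assumption of [15]. Lemma 4 lists classes of functions that satisfy it.

As observed in [9, 15], the last two terms of (5) cancel in the inner product with $g_k$, so

$$g_k^Td_k=-\|g_k\|^2. \tag{8}$$

The second Wolfe condition then gives

$$D_{k+1}\ge d_k^Ty_k\ge(1-\sigma)\|g_k\|^2, \tag{9}$$

so the directions are well defined by induction. Since $g_{k+1}^Td_k=d_k^Ty_k-\|g_k\|^2$, we also have $|\theta_{k+1}|\le1/(1-\sigma)$. Under (A1) the gradients are bounded. Hence for each $\varepsilon>0$ there is a constant $C$ such that, whenever $\|g_k\|\ge\varepsilon$,

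$$d_{k+1}=\beta_{k+1}d_k+r_{k+1},\qquad |\beta_{k+1}|\le C\|y_k\|,\qquad \|r_{k+1}\|\le C. \tag{10}$$

The bound on $\beta_{k+1}$ is a form of Property (∗) of [6].

**Definition 1.** Wolfe steps $(\alpha_k)$ are *scanned* if there are constants $c_0,c_1>0$ and $\Lambda>1$ with the following property. For every $k$, each interval $[\alpha,\Lambda\alpha]\subset[\bar\alpha_k,\alpha_k]$ contains a point $\alpha'$ such that

$$|\phi_k(\alpha')-f_k|\le c_1\Delta_k. \tag{11}$$

**Lemma 2.** *Let (A1) hold. Algorithm B terminates and produces scanned Wolfe steps. Arbitrary Wolfe steps are scanned if $f$ is convex, or if each $\phi_k$ is nonincreasing on $[0,\alpha_k]$.*

*Proof.* The doubling phase is finite because $f$ is bounded below. At all times, $l$ satisfies the first Wolfe condition and $\phi_k'(l)<\sigma\phi_k'(0)$, and the value $\phi_k(l)$ never increases. Either reason for setting $r$ therefore implies, for the current bracket,

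$$\phi_k(r)-\phi_k(l)>\rho(r-l)\phi_k'(0).$$

If bisection continued forever, the common limit $\alpha^*$ of $l$ and $r$ would satisfy $\rho\phi_k'(0)\le\phi_k'(\alpha^*)\le\sigma\phi_k'(0)$. This is impossible, since $\phi_k'(0)<0$ and $\rho<\sigma$.

Let $\alpha^0\le\bar\alpha_k$ be the first trial step. Every point $2^j\alpha^0<\alpha_k$ with $j\ge0$ was assigned to $l$. Thus $f_{k+1}\le\phi_k(2^j\alpha^0)\le f_k$ whenever $2^j\alpha^0\le\alpha_k$. This gives (11) with $\Lambda=2$ and $c_1=1$.

If $f$ is convex, then $f_k\ge\phi_k(\alpha)\ge f_k+\alpha\phi_k'(0)\ge f_k-\Delta_k/\rho$ on $[0,\alpha_k]$. The monotone case is immediate. □

**Definition 3.** Let $m\ge2$. A function $f\in C^m$ has *order at most $m$* on $\Omega$ if, for every $x\in\Omega$ and every unit vector $u$, at least one of the directional derivatives $\partial_u^jf(x)$, $1\le j\le m$, is nonzero.

We also recall the Denjoy–Carleman classes. Let $1=M_0\le M_1\le\cdots$ be logarithmically convex. The associated class consists of the smooth functions that satisfy, on each compact set, $|\partial^\nu f|\le C^{|\nu|+1}|\nu|!\,M_{|\nu|}$ for some $C$ and all multi-indices $\nu$. It contains the polynomials and is closed under sums, products, restriction to lines, and one-variable primitives. The Denjoy–Carleman theorem [19, Sections 1.3 and 1.4] gives the following alternative.

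- If $\sum_j M_j/((j+1)M_{j+1})=\infty$, the class is *quasianalytic*: a function of one variable in the class is zero if its Taylor series at one point is zero.
- Otherwise, the class contains cutoff functions with values in $[0,1]$, equal to $1$ near any given compact set and supported in any given neighborhood of that set.

The choice $M_j=1$ gives the analytic functions. The Gevrey classes, $M_j=j!^{\,s}$ with $s>0$, are not quasianalytic.

**Lemma 4.**

(a) *Every convex $C^1$ function satisfies (A2).*

(b) *If (A1) holds and $f$ has finite order on $\Omega$, then all intersections in (A2) are finite. In particular, (A2) holds.*

(c) *If (A1) holds and $f$ belongs to a quasianalytic class, then $f$ has finite order on $\Omega$. For a polynomial, the order is at most the degree.*

(d) *Let $f\in C^{2n+1}(\mathbb R^n)$, and let $\mathcal P$ be the space of polynomials of degree at most $2n$. For almost every $p\in\mathcal P$, the function $f_p=f+pe^{-\|x\|^2}$ has order at most $2n$ on $\mathbb R^n$, and its stationary points are isolated.*

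*Proof.* (a) A convex function on a line that takes the value $c$ three times has minimum $c$. Hence $g(x)^T(x'-x)=0$ for any two points $x,x'$ of the intersection. The convex function $v\mapsto f(v)-g(x)^Tv$ is minimized at $x$ and has the same value at $x'$. Therefore $g(x')=g(x)$.

(b) An infinite intersection has an accumulation point in $\Omega$. By Rolle's theorem, the derivatives of orders $1,\dots,m$ along the line vanish there.

(c) Let $Z_m$ be the compact set of pairs $(x,u)\in\Omega\times S^{n-1}$ at which the first $m$ directional derivatives vanish. A pair in every $Z_m$ would give a whole line on which $f=f(x)$, contrary to (A1). The sets are nested, so one of them is empty. For a polynomial of degree $m$, the same argument shows that $Z_m$ is empty.

(d) Consider the $C^1$ map $(x,u,p)\mapsto(\partial_u^jf_p(x))_{j=1}^{2n}$ on $\mathbb R^n\times S^{n-1}\times\mathcal P$. Its derivative in $p$ is onto, because $p(x+\tau u)$ is an arbitrary polynomial of degree at most $2n$ in $\tau$ and the weight does not vanish. Its zero set is thus a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ is null.

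Likewise, the zero set of $(x,p)\mapsto\nabla f_p(x)$ is a manifold of dimension $\dim\mathcal P$. By Sard's theorem, almost every $p$ is a regular value of its projection to $\mathcal P$. For such $p$, all stationary points of $f_p$ are nondegenerate. □

**Lemma 5.** *Let (A1) and (A2) hold, and let the steps be scanned. Then $y_k\to0$. If all intersections in (A2) are finite, then $s_k\to0$.*

*Proof.* The values $f_k$ decrease to a limit $f_*$, so $\Delta_k\to0$. The first Wolfe condition and (7) give

$$\Delta_k\ge\frac{\rho}{c_0}\,\|s_k\|\;\bar\alpha_k\|d_k\|. \tag{12}$$

Consider a subsequence on which $x_k\to x$ and $x_{k+1}\to x'\ne x$. On it, $u_k\to u=(x'-x)/\|x'-x\|$, and (12) gives $\bar\alpha_k\|d_k\|\to0$.

Fix $0<\tau<\|x'-x\|/\Lambda$. For large $k$ in the subsequence, Definition 1 provides $\tau_k\in[\tau,\Lambda\tau]$ with $|f(x_k+\tau_ku_k)-f_k|\le c_1\Delta_k$. In the limit, $f(x+\tau'u)=f_*$ for some $\tau'\in[\tau,\Lambda\tau]$.

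Since $\tau$ can be arbitrarily small, the line through $x$ and $x'$ meets $\{f=f_*\}$ in infinitely many points. These include $x$ and $x'$, so $g(x')=g(x)$ by (A2). If the intersections are finite, no such subsequence exists. Both assertions now follow from the compactness of $\Omega$. □

We can now prove the main result. The estimate for the turning of $u_k$ adapts an idea of Gilbert and Nocedal [6]. We measure the distance from $u_k$ to a line, so that the sign of $\beta_k$ plays no role.

**Theorem 6.** *Let $f\in C^1$ satisfy (A1) and (A2), and let Algorithm A use scanned Wolfe steps. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that $\|g_p\|\ge2\varepsilon>0$ for infinitely many $p$. Let $C$ be the constant in (10).

*Part 1. Each run of large gradients is finite and lies near a line.* If $\|g_k\|\ge\varepsilon$, then (9) gives $\|d_k\|\|y_k\|\ge(1-\sigma)\varepsilon^2$. Fix $T\ge4C$. By Lemma 5 and (10), every sufficiently large $k$ with $\|g_k\|\ge\varepsilon$ satisfies

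$$\|d_k\|\ge T,\qquad \|d_{k+1}\|\le\tfrac14\|d_k\|+C\le\tfrac12\|d_k\|. \tag{13}$$

Take $p\ge T$ in this range with $\|g_p\|\ge2\varepsilon$. The inequalities (13) cannot hold for all $k\ge p$. Hence there is $q\ge p$ such that $\|g_k\|\ge\varepsilon$ for $p\le k\le q$ and $\|g_{q+1}\|<\varepsilon$. On this run, $\|d_k\|\ge2^{q-k}T$.

Let $P=I-u_pu_p^T$. For $p\le k<q$, (10) gives $|\beta_{k+1}|\|d_k\|\le\|d_{k+1}\|+C$, and therefore

$$\|Pu_{k+1}\|\le\Big(1+\frac{C}{\|d_{k+1}\|}\Big)\|Pu_k\|+\frac{C}{\|d_{k+1}\|}\le\|Pu_k\|+\frac{2C}{\|d_{k+1}\|}.$$

Since $Pu_p=0$, summation gives $\|Pu_k\|\le4C\,2^{k-q}/T$. Each step has length at most $\operatorname{diam}\Omega$, so a second summation gives

$$\|P(x_k-x_p)\|\le\frac{4C\operatorname{diam}\Omega}{T},\qquad p\le k\le q. \tag{14}$$

This bound does not depend on the length of the run.

*Part 2. The limiting line violates (A2).* Let $T\to\infty$, choosing one run for each $T$. Along a subsequence, $x_p\to x$ and $u_p\to u$. Put $\ell=x+\mathbb Ru$.

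Fix $\eta\in(\varepsilon,2\varepsilon)$. Each run contains an index $k$ with $\|g_k\|\ge\eta>\|g_{k+1}\|$. Since $y_k\to0$, we have $\|g_k\|\to\eta$ along these indices. By (14), any cluster point of the corresponding iterates lies on $\ell$. At that point, $f=f_*$ and $\|g\|=\eta$.

Thus $\|g\|$ takes every value in $(\varepsilon,2\varepsilon)$ on $\ell\cap\{f=f_*\}$. This intersection is infinite and $g$ is not constant on it, which contradicts (A2). □

**Corollary 7.** *Suppose that the objective satisfies (A1). Algorithm A gives $\|g_k\|\to0$ in each of the following cases.*

(a) *The objective is convex and $C^1$, and the Wolfe steps are arbitrary.*

(b) *The objective is analytic or belongs to a quasianalytic class, and the steps are scanned, for example by Algorithm B.*

(c) *The objective is $f_p$, with $p$ outside the null set of Lemma 4(d), and the steps are scanned.*

*The iterates converge to a single stationary point in case (c), and also in case (b) if the stationary points are isolated.*

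*Proof.* The first assertion follows from Lemmas 2 and 4 and Theorem 6. In cases (b) and (c), Lemma 5 gives $s_k\to0$, so the cluster set of the bounded sequence $(x_k)$ is connected. It consists of stationary points, and is a singleton if these are isolated. □

Case (a) contains Theorem 4 of [15] and needs neither uniform convexity nor a Lipschitz gradient.

**Remark 8.** The proof of Theorem 6 uses the directions only through (10) and a sufficient descent bound $g_k^Td_k\le-c\|g_k\|^2$. It therefore remains valid if restarts $d_k=-g_k$ are inserted arbitrarily. It also applies to the two-term methods (4) whenever they have sufficient descent, and to the untruncated Hager–Zhang method, for which $c=7/8$ [7].

For functions of finite order, the convergence can be quantified.

**Theorem 9.** *Let (A1) hold, let $f$ have order at most $m$ on $\Omega$, and let Algorithm A use scanned Wolfe steps. Let $L$ be a Lipschitz constant of $g$ on $\Omega$. There is a constant $C_1$, depending only on $f,\Omega,m,\rho,c_0,c_1,\Lambda$, such that for all $N\ge1$,*

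$$\min_{k<N}\|g_k\|\le\Big(\prod_{k<N}\|g_k\|\Big)^{1/N}\le\frac{L}{1-\sigma}\left(\frac{C_1(f_0-\min f)}{N}\right)^{1/m}. \tag{15}$$

*Proof. Part 1.* We first show that

$$\|s_k\|^m\le C_1\Delta_k. \tag{16}$$

By compactness, there is $\nu>0$ such that $\max_{1\le j\le m}|\partial_u^jf(x)|/j!\ge\nu$ on $\Omega\times S^{n-1}$. For nodes $\xi_i\in[\Lambda^{-2i},\Lambda^{-2i+1}]$, $1\le i\le m$, the matrices $(\xi_i^{\,j})_{i,j=1}^m$ form a compact family of invertible matrices. Hence there is $C_0$ such that

$$\max_j|\lambda_j|\le C_0\max_i\Big|\sum_{j=1}^m\lambda_j\xi_i^{\,j}\Big|$$

for all such nodes and all $\lambda\in\mathbb R^m$. Choose $r_0\in(0,1]$ so that the Taylor polynomial of degree $m$ at any point of $\Omega$ has error at most $\nu\tau^m/(2C_0)$ at each distance $\tau\le r_0$. Put $r=\min\{\|s_k\|,r_0\}$.

If $\bar\alpha_k\|d_k\|>\Lambda^{-2m}r$, then (12) and $r^2\ge r^m$ give $\Delta_k\ge\rho c_0^{-1}\Lambda^{-2m}r^m$.

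Otherwise, Definition 1 supplies nodes $\xi_i$ with $|f(x_k+\xi_iru_k)-f_k|\le c_1\Delta_k$. Taking $\lambda_j=r^j\partial_{u_k}^jf(x_k)/j!$, we obtain

$$\nu r^m\le C_0c_1\Delta_k+\tfrac12\nu r^m.$$

In both cases $r^m$ is at most a constant times $\Delta_k$. Since $\|s_k\|\le r\max\{1,\operatorname{diam}\Omega/r_0\}$, (16) follows.

*Part 2.* Put $t_k=\|d_k\|/\|g_k\|$. Then $t_0=1$, and $t_k\ge1$ by (8). We can write

$$d_{k+1}=-g_{k+1}+\frac{Wg_{k+1}}{D_{k+1}},\qquad W=d_ky_k^T-y_kd_k^T.$$

The matrix $W$ is skew-symmetric, and its squared operator norm is $\|d_k\|^2\|y_k\|^2-(d_k^Ty_k)^2$. The two terms of $d_{k+1}$ are orthogonal, so (9) gives

$$t_{k+1}\le\Big(1+\frac{\|W\|^2}{(d_k^Ty_k)^2}\Big)^{1/2}=\frac{\|d_k\|\|y_k\|}{d_k^Ty_k}\le t_k\,\frac{\|y_k\|}{(1-\sigma)\|g_k\|}. \tag{17}$$

Multiplying over $k<N$ and using (16), we get

$$\prod_{k<N}(1-\sigma)\|g_k\|\le\prod_{k<N}\|y_k\|\le\prod_{k<N}L(C_1\Delta_k)^{1/m}.$$

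The arithmetic–geometric mean inequality and $\sum_k\Delta_k\le f_0-\min f$ now give (15). □

### 3.2. Discussion of Sharpness

We now show that quasianalyticity cannot be dropped from Corollary 7(b). As in the examples of Powell [3] and Mascarenhas [17], the iterates approach a cycle while some coordinates contract geometrically. Interpolation at infinitely many iterates would limit the regularity, so we instead find an orbit of a fixed polynomial.

**Theorem 10.** *Let $n\ge3$, $0<\rho<1/2$, $\rho<\sigma<1$, and $\mu\ge0$. In every nonquasianalytic Denjoy–Carleman class there is a function $f$ with a globally Lipschitz gradient, and there is a point $x_0$ satisfying (A1), with the following property. When Algorithm A takes each step to the first local minimizer along the search ray, the steps satisfy (3) and are scanned, but*

$$\liminf_{k\to\infty}\|g_k\|=1.$$

*Proof.* It suffices to treat $n=3$, since we can add the squares of any further variables. Write $x=(z,h)\in\mathbb R\times\mathbb R^2$. Near the limiting cycle, the objective will be

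$$F(z,h)=\gamma(z)^Th,$$

where $\gamma:\mathbb R\to\mathbb R^2$ is a polynomial.

*Part 1. The limiting cycle.* Fix $b\in(1,2]$ with $\rho<1/(b+1)$, and put

$$U(z)=\frac1{b-1}-\frac z{b+1},\qquad V(z)=U(z)+z+1,\qquad K=\frac b{3(b+1)},\qquad \kappa=\frac K{U(-2/3)}.$$

On $[-1,0]$ we have $V\ge U\ge1$. Also $V'=3K$ and $0<\kappa<K<1/3$.

Let $R=\operatorname{diag}(1,-1)$. For a large parameter $\Gamma$, define

$$(z_0,z_1,z_2)=\big(-1,-\tfrac23,-\tfrac13\big),\qquad \gamma_0=(1,0),\quad \gamma_1=(1-\kappa,\Gamma),\quad \gamma_2=\big(1+\tfrac{2b}{\Gamma},-1\big).$$

Extend these to all integers $k$ by $z_{k+3}=-z_k$ and $\gamma_{k+3}=R\gamma_k$. Define $a_k$ by

$$a_0=1,\qquad \frac{a_k}{a_{k-1}}=\frac{\gamma_k^T(\gamma_k-\gamma_{k-1})}{\|\gamma_{k-1}\|^2}.$$

As $\Gamma\to\infty$, the ratios for $k=1,2,3$ are asymptotic to $\Gamma^2$, $1/\Gamma$, and $-b/\Gamma$. Thus $a_1\sim\Gamma^2$, $a_2\sim\Gamma$, and $B:=-a_3\to b$. Moreover, $a_{k+3}=-Ba_k$. For large $\Gamma$, we have $B>1$, and $a_k$ has the sign of $z_{k+1}-z_k$.

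Put $e_k=\gamma_k/a_k$, so that $e_{k+3}=-Re_k/B$. The affine functions $h_k(z)=\sum_{j>k}(z-z_j)e_j$ satisfy

$$h_k(z)=h_{k-1}(z)-(z-z_k)e_k,\qquad h_{k+3}(z)=Rh_k(-z)/B. \tag{18}$$

With $S=\operatorname{diag}(1,\Gamma)$, we have $Se_0=(1,0)$, $Se_1\to(0,1)$, and $Se_2\to(0,-1)$. Summing the geometric series gives the following limits of affine functions:

$$Sh_{-1}\to(V,K),\qquad Sh_0\to(U,K),\qquad Sh_1\to(U,K-z+z_1),\qquad Sh_2\to\big(U,K-\tfrac13\big). \tag{19}$$

*Part 2. The polynomial.* We claim that, for large $\Gamma$, there is a polynomial $\gamma$ with $\gamma(-z)=R\gamma(z)$ and $\gamma(z_k)=\gamma_k$ such that the functions $\psi_k=\gamma^Th_k$ satisfy

$$a_k\psi_k'<0\ \text{ from } z_k \text{ (included) to } z_{k+1} \text{ (excluded)},\qquad \psi_k'(z_{k+1})=0<\psi_k''(z_{k+1}), \tag{20}$$

$$\psi_k(z_k)-\psi_k(z_{k+1})>\rho\,|(z_{k+1}-z_k)\psi_k'(z_k)|. \tag{21}$$

Since $\psi_{k+3}(z)=\psi_k(-z)/B$, it suffices to consider $k=0,1,2$. By (18), the equation $\psi_{k-1}'(z_k)=0$ implies

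$$\psi_k'(z_k)=-\|\gamma_k\|^2/a_k. \tag{22}$$

For $k=0,1,2$, these numbers are negative and tend to $-1,-1,0$. The vectors $S^{-1}\gamma_k$ tend to $(1,0)$ for $k=0,2,3$, and to $(1-\kappa,1)$ for $k=1$. By (19) and the choice of $\kappa$,

$$\psi_{k-1}(z_k)=\psi_k(z_k)\to U(z_k),\qquad 0\le k\le3.$$

As $-U'=1/(b+1)>\rho$, condition (21) follows from (20) for large $\Gamma$.

To obtain (20), we first construct a smooth $\gamma$ on $[-1,0]$. Let $\hat h$ be the continuous function equal to $h_0,h_1,h_2$ on $[z_0,z_1]$, $[z_1,z_2]$, $[z_2,0]$, respectively. Put

$$\Phi=\gamma^T\hat h,\qquad \Psi=\gamma^Th_{-1}. \tag{23}$$

Because $\psi_2(z)=\Psi(-z)/B$ on $[0,1]$, we need $\Phi'<0<\Psi'$ on $[-1,0]$, with three exceptions. The derivative $\Psi'$ at $z_0$, and the left derivative of $\Phi$ at $z_1$ and $z_2$, must have the simple zeros required by (20).

For large $\Gamma$, the vectors $\hat h(z)$ and $h_{-1}(z)$ are independent on $(z_0,z_1]$. Indeed, their difference is $(z+1,0)$ and their second component is nonzero. The limit of $\det(S\hat h,Sh_{-1})$ equals $-K/3$ at $z_1$, and equals $UK+V(1/3-K)>0$ at $z_2$. We can therefore fix $\delta\in(0,1/6)$, independent of large $\Gamma$, so that the vectors are also independent within distance $\delta$ of $z_1$ and $z_2$.

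We define $\gamma$ in three stages.

- Near $[z_1+\delta,z_2-\delta]\cup[z_2+\delta,0]$, put $\gamma=(1,0)$. There $\Phi$ and $\Psi$ are affine and close to $U$ and $V$, so their slopes have the required signs.

- Near $z_k$, for $k=0,1,2$, take $\gamma$ quadratic with $\gamma(z_k)=\gamma_k$. Choose $\gamma'(z_k)$ and $\gamma''(z_k)$ so that $\psi_{k-1}'(z_k)=0$ and $\psi_{k-1}''(z_k)=1$, and also $\Psi'(z_k)=1$ when $k=1,2$. These linear equations are solvable by the independence just proved and because $h_{-1}(z_0)\ne0$. Together with (22), they give the required signs near $z_k$.

- Four gaps remain. At the points $z_0,\ z_1,\ z_1+\delta,\ z_2-\delta,\ z_2,\ z_2+\delta$, the values of $\Phi$ tend to those of $U$. The values of $\Psi$ tend to those of $V$, except that
$$\Psi(z_1)\to(1-\kappa)V(z_1)+K=V(z_1)-\kappa/3\in\big(V(z_0),V(z_1)\big).$$
Fix $\Gamma$ so large that the six values of $\Phi$ decrease strictly and those of $\Psi$ increase strictly. After shrinking the neighborhoods above, extend $\Phi$ and $\Psi$ smoothly across the gaps with $\Phi'<0<\Psi'$. On each gap, (23) is a nonsingular linear system and determines a smooth extension of $\gamma$.

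Extend $\gamma$ to $[-1,1]$ by $\gamma(-z)=R\gamma(z)$. It is smooth at $0$, since it equals $(1,0)$ nearby. By Weierstrass approximation and a Hermite correction, it can be approximated in $C^2[-1,1]$ by polynomials with the same values and first derivatives at the six points $z_k$. Replacing such a polynomial by $\frac12(\gamma(z)+R\gamma(-z))$ restores the symmetry. A sufficiently close approximation preserves (20), which proves the claim.

*Part 3. An orbit of $F$.* For $\epsilon>0$, represent a point and a direction by

$$x=(z,\epsilon H),\qquad d=(A/\epsilon,w),$$

and call $X=(z,H,A,w)$ the state. On the search line, parametrized by its first coordinate $\zeta$,

$$F/\epsilon=\gamma(\zeta)^T\big(H+(\zeta-z)w/A\big).$$

At the state $X_k=(z_k,h_k(z_k),a_k,a_kh_k')$, this function is $\psi_k$. Let $X$ be near $X_k$. By (20), (21), and the implicit function theorem, $F$ decreases strictly along the ray up to a nondegenerate local minimizer, and the step to it satisfies (3). The minimizer has coordinates $(z_+,\epsilon H_+)$, where $(z_+,H_+)$ depends smoothly on $X$.

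The gradient of $F$ is $(\epsilon\pi,\gamma(z))$, where $\pi=\gamma'(z)^TH$. Marking values at the new point by $+$, the PRP update becomes

$$\beta=\frac{\gamma_+^T(\gamma_+-\gamma)+\epsilon^2\pi_+(\pi_+-\pi)}{\|\gamma\|^2+\epsilon^2\pi^2},\qquad A_+=\beta A-\epsilon^2\pi_+,\qquad w_+=\beta w-\gamma_+. \tag{24}$$

This map is smooth through $\epsilon=0$, where it sends $X_k$ to $X_{k+1}$ by (18).

Compose six steps, and then change the scale from $\epsilon$ to $\epsilon/B^2$. This multiplies $H$ by $B^2$ and divides $A$ by $B^2$. We obtain a smooth map $\mathcal T(X,\epsilon)$ with $\mathcal T(X_0,0)=X_0$. We seek states $X_0+Z_j$ such that

$$X_0+Z_{j+1}-\mathcal T(X_0+Z_j,B^{-2j}\epsilon)=0,\qquad j\ge0. \tag{25}$$

We use the Lyapunov–Perron argument. Let $Q=\partial_X\mathcal T(X_0,0)$, and choose $\vartheta\in(B^{-2},1)$ different from the moduli of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\vartheta$. Let $\mathcal E$ be the Banach space of sequences with norm $\sup_j\vartheta^{-j}\|Z_j\|$.

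The left side of (25) is a $C^1$ map from a neighborhood of zero in $\mathcal E\times\mathbb R$ to $\mathcal E$, and it vanishes at zero. Its derivative in $Z$ at zero is $Z\mapsto(Z_{j+1}-QZ_j)_j$. This operator has the bounded right inverse

$$E\mapsto\Big(\sum_{0\le i<j}Q^{j-1-i}\Pi_-E_i-\sum_{i\ge j}Q^{j-1-i}\Pi_+E_i\Big)_j,$$

where negative powers are taken on the range of $\Pi_+$. By the implicit function theorem, (25) has a small solution in $\mathcal E$ for every small $\epsilon>0$. Fix one such solution; it satisfies $Z_j\to0$.

We have obtained a bounded infinite PRP orbit of $F$. Its gradients accumulate exactly at the vectors $(0,\gamma_k)$, whose smallest norm is $1$. All steps are exact, so after the first one (8) holds. From then on, $\theta_k=0$ and $D_k=\|g_{k-1}\|^2$, and the orbit follows (5) for every $\mu$.

*Part 4. The first step and the level set.* Let $(\bar x,\bar d)$ correspond to $X_0+Z_j$ at the scale $\bar\epsilon=B^{-2j}\epsilon$. Put

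$$\bar g=\nabla F(\bar x),\qquad \bar e=\bar d+\bar g,\qquad v=-\|\bar g\|^2\bar e/\|\bar e\|^2.$$

The vector $\bar e$ is a multiple of the preceding direction. Hence $\bar e\perp\bar g$, and $\ell=\bar x+\mathbb R\bar e$ is the preceding search line. As $j\to\infty$, we have $\bar\epsilon\,\bar e\to(1,0,0)$ and $\|v\|/\bar\epsilon\to1$. The restriction of $F/\bar\epsilon$ to $\ell$, as a function of $z$, tends to $\psi_{-1}$ in $C^2$ on bounded sets.

Choose $\eta>0$ such that $-1/2<\psi_{-1}'<0$ on $[-1-2\eta,-1)$. Let $x_0$ be the point of $\ell$ with $z=-1-2\eta$. For a sufficiently large fixed $j$, three things hold:

- $F$ decreases strictly along $\ell$ from $x_0$ to $\bar x$;
- its slope at $x_0$ in the direction $\bar e/\|\bar e\|$ exceeds $-\|v\|$;
- the orbit from $\bar x$ onward lies in $\{z>-1-\eta\}$.

Add to $F$ a nonincreasing function $\omega(z)$ that vanishes for $z\ge-1-\eta$. Choose its derivative at $-1-2\eta$ so that the slope at $x_0$ becomes $-\|v\|$. Choose its value there to be at least $\|v\|\|\bar x-x_0\|$. Both requirements can be met by taking $-\omega'$ to be a positive combination of two cutoff functions.

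Next add $\chi(x)\,\xi^T(x-x_0)$, where $\chi$ is a cutoff equal to $1$ near $x_0$ and supported in $\{z<-1-\eta\}$. Choose $\xi\perp\bar e$ so that the gradient at $x_0$ becomes $v$. This term vanishes on $\ell$. Call the resulting function $\tilde F$.

Started at $x_0$, Algorithm A applied to $\tilde F$ takes $d_0=-v$. The first local minimizer on this ray is $\bar x$, and the step to it satisfies (3). Then $\theta_1=0$ and $\beta_1=\|\bar g\|^2/\|v\|^2$, so $d_1=-\bar g+\bar e=\bar d$. The algorithm thus joins the orbit of Part 3.

Finally, put

$$f=\chi_1\tilde F+(1-\chi_1)\big(\tilde F(x_0)+1\big),$$

where $\chi_1$ is a compactly supported cutoff equal to $1$ near a closed ball containing the orbit. Then (A1) holds and $\nabla f$ is globally Lipschitz. All cutoffs can be taken in the given class, so $f$ belongs to it. The steps are scanned by the monotone case of Lemma 2. □

Theorem 10 includes the parameters $\rho=0.1$, $\sigma=0.5$, and $\mu=2$ used in [15]. Combining it with Corollary 7(b) gives an exact criterion.

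**Corollary 11.** *Let $n\ge3$, $0<\rho<1/2$, $\rho<\sigma<1$, and $\mu\ge0$. A Denjoy–Carleman class is quasianalytic if and only if Algorithm A gives $\|g_k\|\to0$ for every function in the class, every starting point satisfying (A1), and every sequence of scanned Wolfe steps.*

## 4. Conclusion

The three-term HS method of [15] does not converge on all smooth functions with bounded level sets. With the bracketing Wolfe search of Algorithm B and a bounded initial level set, however, it needs no truncation or restart on analytic functions or on generic smooth functions. In those cases the whole gradient sequence tends to zero, and the number of iterations needed to reach $\|g_k\|\le\varepsilon$ is polynomial in $1/\varepsilon$. For scanned steps with $n\ge3$ and $\rho<1/2$, quasianalyticity is the exact threshold among Denjoy–Carleman classes.

We make no claim for arbitrary Wolfe steps on nonconvex analytic functions, and we do not know whether the exponent in Theorem 9 is optimal.

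## References

[1] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[2] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[3] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141, Springer, 1984.

[4] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.

[5] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[6] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

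[7] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[8] Y. Narushima, H. Yabe, and J. A. Ford, "A three-term conjugate gradient method with sufficient descent property for unconstrained optimization," *SIAM Journal on Optimization*, vol. 21, pp. 212–230, 2011.

[9] L. Zhang, W. Zhou, and D. Li, "Some descent three-term conjugate gradient methods and their global convergence," *Optimization Methods and Software*, vol. 22, pp. 697–711, 2007.

[10] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, Article 100044, 2022.

[11] L. Grippo and S. Lucidi, "A globally convergent version of the Polak–Ribière conjugate gradient method," *Mathematical Programming*, vol. 78, pp. 375–391, 1997.

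[12] L. Zhang, W. Zhou, and D. H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence," *IMA Journal of Numerical Analysis*, vol. 26, pp. 629–640, 2006.

[13] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," *Mathematical Programming*, 2024; arXiv:2301.01530.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[15] B. Baluch, Z. Salleh, and A. Alhawarat, "A new modified three-term Hestenes–Stiefel conjugate gradient method with sufficient descent property and its global convergence," *Journal of Optimization*, vol. 2018, Article ID 5057096, 2018.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

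[17] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," *Mathematical Programming*, vol. 147, pp. 253–276, 2014.

[18] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, 2006.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edition, Springer, 1990.
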